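# No Fejér monotone method is strongly convergent, but each can be made so at the cost of a factor 1 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Fejér monotonicity a strongly convergent method for variational inequalities and common fixed point problems can retain. Given numbers $\gamma_n\ge1$, a strongly convergent method with $\|x_m-p\|\le\gamma_n\|x_n-p\|$ for all $m\ge n$ and all solutions $p$ exists in infinite-dimensional Hilbert space if and only if $\liminf\gamma_n>1$. The negative part covers adaptive and randomized methods with unlimited memory, and a variant covers momentum methods. The positive part is an explicit correction that makes any Fejér monotone iteration converge in norm, even in a uniformly convex Banach space. It needs no further operator evaluations and preserves the descent inequality up to factors $1\pm\varepsilon$. As an application we obtain a strongly convergent parallel subgradient extragradient method that converges linearly under an error bound.

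## 1. Introduction

Many methods for variational inequalities, feasibility problems and fixed point problems are analysed through one inequality. If $F$ is the solution set, the iterates satisfy

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\Delta_n\qquad(p\in F),\tag{1}$$

where $\Delta_n\ge0$ dominates a squared residual. This property, Fejér monotonicity, is the usual source of weak convergence, of residual estimates, and of linear convergence under an error bound.

It does not give strong convergence. Counterexamples have been constructed one method at a time: for the Mann iteration by Genel and Lindenstrauss [8], for the proximal point method by Güler [9], for alternating projections by Hundal [13], for averaged projections in [4], and for the Douglas–Rachford method in [5]. These examples leave open whether some better Fejér monotone method, perhaps with line searches, memory or randomization, always converges in norm.

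The standard remedies are Halpern's anchoring [10] and Haugazeau's hybrid step [11], developed by Solodov and Svaiter [18] and by Bauschke and Combettes [3]. Hieu [12] applies the hybrid step to common solutions of variational inequalities [7] and of fixed point problems for (asymptotically) strict pseudocontractions. His algorithms perform subgradient extragradient steps [6] in parallel, select the furthest result, and project $x_0$ onto two half-spaces. They converge strongly to $P_Fx_0$, but (1) is lost and no rate is proved.

We ask whether this loss is necessary, and prove two matching results.

* **Some loss is unavoidable** (Theorem 3). No Fejér monotone method converges strongly on all problems. This holds already for smooth convex minimization and for feasibility problems with two sets.
* **An arbitrarily small loss suffices** (Theorem 1). For each $\varepsilon\in(0,1)$, any iteration satisfying (1) can be corrected so that it converges strongly and
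$$\|x_m-p\|^2+(1-\varepsilon)\sum_{i=n}^{m-1}\Delta_i\le(1+\varepsilon)\|x_n-p\|^2\qquad(m\ge n,\ p\in F).$$
The factor $1+\varepsilon$ is paid once, however large $m-n$ is.

Several ingredients have earlier sources. Rotation through angles with infinite sum and finite sum of squares underlies the examples in [8, 13]. Adapting an instance to a method is the resisting oracle idea of [14], and Neumann [15] encodes sequences of convex sets in a single mapping to study computability. Our correction uses anchors as in [10]. Restarted anchors appear in [16], and counting fluctuations by uniform convexity in [1]. To our knowledge, the rule for the anchor weights and both theorems are new.

Section 2 fixes the notation and the model of a method. Section 3 contains the algorithms, their analysis and the impossibility theorem. Section 4 gives three examples.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $P_K$ is the metric projection onto a nonempty closed convex set $K$, and $t_+=\max\{t,0\}$. We write $F(S)$ for the fixed point set of $S$, and
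$$VI(A,K)=\{p\in K:\langle Ap,x-p\rangle\ge0\ \text{ for all }x\in K\}.$$
For $\lambda>0$, this is the fixed point set of $P_K(I-\lambda A)$.

**Lemma 1** [6]. *Let $A:H\to H$ be monotone and $L$-Lipschitz, and let $0<\lambda<1/L$. For $x\in H$ put*
$$y=P_K(x-\lambda Ax),\qquad T=\{v:\langle x-\lambda Ax-y,v-y\rangle\le0\},\qquad z=P_T(x-\lambda Ay).$$
*Then $\|z-p\|^2\le\|x-p\|^2-(1-\lambda^2L^2)\|x-y\|^2$ for all $p\in VI(A,K)$.*

**Definition 1.** Let $0\le\kappa<1$ and consider, for $W:H\to H$ and $k\ge1$, the condition
$$\|Wx-Wy\|^2\le k\|x-y\|^2+\kappa\|(x-Wx)-(y-Wy)\|^2\qquad(x,y\in H).\tag{2}$$
A mapping $S$ is *$\kappa$-strictly pseudocontractive* if it satisfies (2) with $k=1$. It is *asymptotically $\kappa$-strictly pseudocontractive* if each $S^n$ satisfies (2) with $k=k_n$, where $k_n\to1$.

**Lemma 2.** *A mapping satisfying (2) is Lipschitz with a constant depending only on $k$ and $\kappa$. If $Wp=p$ and $z=x+\frac{1-\kappa}2(Wx-x)$, then*
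$$\|z-p\|^2\le k\|x-p\|^2-\|z-x\|^2.$$

*Proof.* The ratio $t=\|Wx-Wy\|/\|x-y\|$ satisfies $t^2\le k+\kappa(1+t)^2$, which bounds it. Taking $y=p$ in (2) gives
$$2\langle x-Wx,x-p\rangle\ge(1-\kappa)\|x-Wx\|^2-(k-1)\|x-p\|^2.$$
Insert this in the expansion of $\|z-p\|^2$. ∎

**Lemma 3** [19, Theorem 2]. *Let $X$ be a uniformly convex Banach space and $D>0$. There is a continuous strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
$$2\left\|\tfrac{u+v}2\right\|^2\le\|u\|^2+\|v\|^2-g(\|u-v\|)\qquad(\|u\|,\|v\|\le D).$$
*In a Hilbert space one can take $g(t)=t^2/2$.*

The impossibility theorem concerns two very special systems of variational inequalities. All instances are assumed to have a solution.

* **(P1)** Solve $\nabla\varphi(x)=0$, where $\varphi:H\to\mathbb R$ is convex and $\nabla\varphi$ is $1$-Lipschitz. An oracle evaluates $\varphi$, $\nabla\varphi$ and all resolvents $(I+\lambda\nabla\varphi)^{-1}$, $\lambda>0$. The residual is $\|\nabla\varphi(x)\|$. This is also the fixed point problem for the firmly nonexpansive mapping $I-\nabla\varphi$.
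* **(P2)** Find $x\in K_1\cap K_2$, where $K_1$ is closed and convex and $K_2$ is a closed hyperplane. An oracle evaluates $P_{K_1}$ and $P_{K_2}$. The residual is $\operatorname{dist}(x,K_1)+\operatorname{dist}(x,K_2)$.

**Definition 2.** A *method* starts from a given $x_0$ and produces $x_1,x_2,\dots$, making finitely many oracle calls before each iterate. Every query and every iterate is an arbitrary measurable function of a random seed and of the preceding answers. A method is called

1. *consistent* if the residual of $x_n$ tends to zero;
2. *strongly convergent* if $x_n$ converges in norm to a solution;
3. *forward* if $\langle x_{n+1}-x_n,d\rangle\ge0$ for all $n$ and every recession direction $d$ of the solution set $F$;
4. *$(\gamma_n)$-Fejér*, for given numbers $\gamma_n\ge1$, if $\|x_m-p\|\le\gamma_n\|x_n-p\|$ for all $m\ge n$ and $p\in F$.

Each property is required to hold almost surely on every instance.

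Strongly convergent methods are consistent. Fejér monotone methods, for which $\gamma_n\equiv1$, are forward. More generally, a method is forward whenever
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+e_n\qquad(p\in F)$$
with finite numbers $e_n$ independent of $p$. To see this, replace $p$ by $p+td$ and let $t\to\infty$.

## 3. Main results

We begin with the general correction. Let $X$ be a uniformly convex Banach space and let $F\subset X$ be nonempty. Suppose that from the current point $x_n$ we can produce, by any means, a point $z_n$ with
$$\Delta_n(p):=\|x_n-p\|^2-\|z_n-p\|^2\ge0\qquad(p\in F).\tag{3}$$

The algorithm keeps one earlier iterate as an anchor for each length scale. An anchor attracts the iteration only when $z_n$ is further from it than all points computed since it was set.

**Algorithm 1.**

**Initialization.** Choose $x_0\in X$ and $\varepsilon\in(0,1)$. Put
$$\sigma=\frac\varepsilon8,\qquad \sigma_j=\frac{\sigma}{j(j+1)},\qquad r_j=2^{-j}\qquad(j\ge1).$$
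Level $j$ becomes active at iteration $n=2^{j-1}-1$, with anchor $a_n^j=x_n$ and radius $\rho_n^j=0$. Below, $j$ runs over the active levels.

**Step 1.** Obtain $z_n$ satisfying (3).

**Step 2.** For each $j$ compute
$$d_n^j=\|z_n-a_n^j\|,\qquad \alpha_n^j=\frac{\sigma_j}{r_j}\left(\min\{d_n^j,r_j\}-\rho_n^j\right)_+.$$

**Step 3.** Set $x_{n+1}=z_n+\sum_j\alpha_n^j(a_n^j-z_n)$.

**Step 4.** For each $j$ let $\rho=\max\{\rho_n^j,\,d_n^j,\,\|x_{n+1}-a_n^j\|\}$. If $\rho<r_j$, set $a_{n+1}^j=a_n^j$ and $\rho_{n+1}^j=\rho$. Otherwise *reset* the level by setting $a_{n+1}^j=x_{n+1}$ and $\rho_{n+1}^j=0$. Increase $n$ and return to Step 1.

Let $t(n,j)\le n$ be the index at which the current anchor of level $j$ was set, so that $a_n^j=x_{t(n,j)}$. An *epoch* of level $j$ is a maximal interval of indices $n$ on which $t(n,j)$ is constant. By construction,
$$\|x_n-a_n^j\|\le\rho_n^j<r_j.\tag{4}$$
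Since $\sum_j\alpha_n^j\le\sigma$, the point $x_{n+1}$ is a convex combination of $z_n$ and earlier iterates. Hence
$$\|z_n-p\|\le\|x_n-p\|\le\|x_0-p\|\qquad(p\in F).\tag{5}$$

The analysis rests on three lemmas. For a fixed index $n$ and for $i\ge n$, we separate the contribution of the anchors set before $n$:
$$w_i=\sum_{j:\,t(i,j)<n}\alpha_i^j(a_i^j-z_i),\qquad \tilde x_{i+1}=x_{i+1}-w_i.\tag{6}$$
Then $\tilde x_{i+1}$ is a convex combination of $z_i,x_n,\dots,x_i$.

**Lemma 4.** *For all $l\ge0$ and $m>n$,*
$$\sum_{i\ge l}\ \sum_{j:\,t(i,j)\le l}\alpha_i^j\le\sigma,\tag{7}$$
$$\sum_{i=n}^{m-1}\|w_i\|\le\sigma\max_{n\le i<m}\|z_i-x_n\|.\tag{8}$$

*Proof.* Fix a level $j$. Within one epoch the intervals $[\rho_i^j,d_i^j)$, some of which may be empty, are pairwise disjoint by Step 4. The weight $\alpha_i^j$ is $\sigma_j/r_j$ times the length of $[\rho_i^j,d_i^j)\cap[0,r_j)$. So the weights in one epoch sum to at most $\sigma_j$. All indices $i\ge l$ with $t(i,j)\le l$ belong to the epoch containing $l$. Summing over $j$ proves (7).

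Next,
$$\alpha_i^jd_i^j\le\sigma_j(d_i^j-\rho_i^j)_+.$$
This is clear if $d_i^j\le r_j$. Otherwise it follows from $(r-\rho)d/r\le d-\rho$ for $d\ge r$.

Let $Z$ be the maximum in (8). The indices $i\in[n,m)$ with $t(i,j)<n$ lie in the epoch containing $n$, and so share an anchor $a$. For these indices,
$$\rho_i^j\ge\|x_n-a\|,\qquad d_i^j\le\|x_n-a\|+Z.$$
The disjoint intervals $[\rho_i^j,d_i^j)$ therefore have total length at most $Z$. Thus level $j$ contributes at most $\sigma_jZ$ to the left side of (8). ∎

Fix $p\in F$, and take $g$ from Lemma 3 for some $D\ge\|x_0-p\|$.

**Lemma 5.** *For all $m\ge n$,*
$$\|x_m-p\|^2+(1-\varepsilon)\sum_{i=n}^{m-1}\Delta_i(p)\le(1+\varepsilon)\|x_n-p\|^2.\tag{9}$$
*Moreover,*
$$\sum_{i\ge0}\sum_j\alpha_i^j\,g(d_i^j)\le2\|x_0-p\|^2.\tag{10}$$

*Proof.* Put $e_i=\|x_i-p\|^2$ and
$$d=\|x_n-p\|,\qquad \Lambda=\max_{n\le i\le m}\|x_i-p\|,\qquad \Omega=\sum_{i=n}^{m-1}\|w_i\|.$$
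By (3) and (6), $\|x_{i+1}-p\|\le\max_{n\le t\le i}\|x_t-p\|+\|w_i\|$. Hence $\Lambda\le d+\Omega$. Also $\Omega\le\sigma(\Lambda+d)$ by (8). Since $\sigma<1/8$, it follows that
$$\Lambda\le\frac{1+\sigma}{1-\sigma}\,d,\qquad 2\Lambda\Omega\le\frac{4\sigma(1+\sigma)}{(1-\sigma)^2}\,d^2\le\varepsilon e_n.\tag{11}$$

For $n\le i<m$ let
$$J_i=\{j:t(i,j)\ge n\},\qquad \alpha_i=\sum_{j\in J_i}\alpha_i^j,\qquad G_i=\Delta_i(p)+\sum_{j\in J_i}\alpha_i^jg(d_i^j).$$
We can write
$$\tilde x_{i+1}=(1-2\alpha_i)z_i+\sum_{j\in J_i}2\alpha_i^j\,\frac{z_i+a_i^j}2.$$
Apply convexity of the squared norm and Lemma 3 to this combination. Since $x_{i+1}$ and $\tilde x_{i+1}$ both lie within $\Lambda$ of $p$, we obtain
$$e_{i+1}\le(1-\alpha_i)(e_i-G_i)+\sum_{j\in J_i}\alpha_i^je_{t(i,j)}+2\Lambda\|w_i\|.\tag{12}$$

We now show that later returns towards anchors cancel at most a fraction $\sigma$ of each gain $G_l$. For $n\le l\le i$ define
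$$b_{l,i}=\sum_{j\in J_i:\,t(i,j)\le l}\alpha_i^j,\qquad B_{l,i}=\sum_{k=l}^{i-1}b_{l,k},\qquad E_i=e_n+2\Lambda\sum_{k=n}^{i-1}\|w_k\|.$$
By (7), $B_{l,i}\le\sigma$. We claim that
$$e_i\le E_i-\sum_{l=n}^{i-1}(1-B_{l,i})G_l\qquad(n\le i\le m).\tag{13}$$
This holds for $i=n$. Suppose it holds up to $i$. Both $E_i$ and $B_{l,i}$ are nondecreasing in $i$, so
$$e_t\le E_i-\sum_{l=n}^{t-1}(1-B_{l,i})G_l\qquad(n\le t\le i).$$
Insert these bounds in (12). For each $l\le i$, the term $(1-B_{l,i})G_l$ is subtracted in the bound for $e_i-G_i$, since $B_{i,i}=0$. It is subtracted in the bound for $e_{t(i,j)}$ exactly when $t(i,j)>l$. Thus $G_l$ is subtracted with total coefficient
$$(1-b_{l,i})(1-B_{l,i})\ge1-B_{l,i+1}.$$
This proves (13).

Taking $i=m$ gives
$$e_m+(1-\sigma)\sum_{l=n}^{m-1}G_l\le e_n+2\Lambda\Omega.$$
Together with (11), this yields (9). For $n=0$ we have $\Omega=0$, and $J_i$ contains every active level. This yields (10). ∎

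**Lemma 6.** *Over every epoch of level $j$ that ends with a reset,*
$$\sum_i\alpha_i^j\,g(d_i^j)\ge\tfrac14\,\sigma_j\,g(r_j/2).$$

*Proof.* Let the epoch be $\{n,\dots,m\}$, so that its anchor is $x_n$. Write $r,\rho_i,d_i$ for $r_j,\rho_i^j,d_i^j$. Let $\rho_{m+1}\ge r$ denote the value computed in Step 4 just before the reset.

Use (6) with this $n$. The points $x_n,\dots,x_i$ lie within $\rho_i$ of $x_n$, so $\|\tilde x_{i+1}-x_n\|\le\max\{\rho_i,d_i\}$. Therefore
$$\rho_{i+1}\le\max\{\rho_i,d_i\}+\|w_i\|.$$
Since $\rho_n=0$, the interval $[0,r)$ is covered by the intervals $[\rho_i,d_i)$ and the gaps $[\max\{\rho_i,d_i\},\rho_{i+1})$. The $i$th gap has length at most $\|w_i\|$, and it meets $[0,r)$ only if $d_i<r$.

The indices with $d_i<r$ form an initial segment of the epoch, because $d_i\ge r$ causes a reset. By (8), their gaps have total length at most $\sigma r$.

Hence the intervals $[\rho_i,d_i)$ cover a part of $[r/2,r)$ of length at least $r/4$. Those that meet $[r/2,r)$ have $d_i>r/2$, and their weights sum to at least $\sigma_j/4$. ∎

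**Theorem 1.** *Let $X$ be a uniformly convex Banach space and let $F\subset X$ be nonempty. For any choice of points $z_n$ satisfying (3), the sequence generated by Algorithm 1 converges in norm to a point $\bar x$. It satisfies (9) for all $m\ge n$ and $p\in F$, and*
$$\|x_n-\bar x\|\le3\operatorname{dist}(x_n,F).\tag{14}$$
*If $X$ is a Hilbert space, $j\ge1$, and $m_0<\dots<m_q$ satisfy $\|x_{m_k}-x_{m_{k-1}}\|\ge2^{1-j}$ for $1\le k\le q$, then*
$$q\le2^{j-1}+512\,\varepsilon^{-1}j(j+1)\,4^j\operatorname{dist}(x_0,F)^2.$$

*Proof.* By (10) and Lemma 6, the number $\nu_j$ of resets of level $j$ satisfies
$$\nu_j\le\frac{8\|x_0-p\|^2}{\sigma_j\,g(r_j/2)}<\infty.$$
So every level has a last, infinite epoch. By (4), any two iterates in one epoch of level $j$ are less than $2r_j$ apart. Hence $(x_n)$ is a Cauchy sequence.

Inequality (9) was proved in Lemma 5. It gives $\|\bar x-p\|\le\sqrt2\,\|x_n-p\|$ for every $p\in F$, which implies (14).

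Finally, each epoch of level $j$ contains at most one of the indices $m_k$, and $2^{j-1}-1$ indices precede the first epoch. Thus $q\le2^{j-1}+\nu_j$. Take $g(t)=t^2/2$ and the infimum over $p\in F$. ∎

Since the limit is a norm limit, continuity suffices to identify it. Neither demiclosedness nor smoothness of the norm is needed.

**Corollary 1.** *Let $C$ be a closed convex subset of a uniformly convex Banach space, and let $T_1,T_2,\dots:C\to C$ be continuous. Suppose that some $p\in C$ satisfies $\|T_ix-p\|\le\|x-p\|$ for all $i$ and all $x\in C$. Let $i(n)$ take every value infinitely often. Then Algorithm 1 with $x_0\in C$ and $z_n=\frac12(x_n+T_{i(n)}x_n)$ converges strongly to a common fixed point.*

*Proof.* The iterates stay in $C$. Lemma 3 gives $\Delta_n(p)\ge\frac12g(\|x_n-T_{i(n)}x_n\|)$. By Theorem 1 with $F=\{p\}$, we have $x_n\to\bar x$ and $x_n-T_{i(n)}x_n\to0$. Passing to the limit along the indices with $i(n)=i$ gives $T_i\bar x=\bar x$. ∎

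Next we treat the problem of [12]. Let $N\ge1$, let $K_1,\dots,K_N\subset H$ be closed and convex, and let $A_1,\dots,A_N:H\to H$ be monotone and $L$-Lipschitz. Let $S_1,\dots,S_M:H\to H$, and assume
$$F=\bigcap_{i=1}^NVI(A_i,K_i)\cap\bigcap_{l=1}^MF(S_l)\ne\emptyset.$$
We consider the two cases studied there.

* **(A)** Each $S_l$ is $\kappa$-strictly pseudocontractive. Put $W_n^l=S_l$ and $\zeta_n=0$.
* **(B)** Each $S_l$ is asymptotically $\kappa$-strictly pseudocontractive with constants $k_n$, and $\|p\|\le\omega$ on $F$. Put $W_n^l=S_l^{n+1}$ and $\zeta_n=(k_{n+1}-1)(\|x_n\|+\omega)^2$.

**Algorithm 2.**

**Initialization.** Choose $0<\lambda<1/L$ and initialize Algorithm 1.

**Step 1.** For $i=1,\dots,N$ in parallel, compute the points $y_n^i,z_n^i$ of Lemma 1 from $x_n,A_i,K_i$. Give $z_n^i$ the score $(1-\lambda^2L^2)\|x_n-y_n^i\|^2$.

**Step 2.** For $l=1,\dots,M$ in parallel, compute $u_n^l=x_n+\frac{1-\kappa}2(W_n^lx_n-x_n)$. Give it the score $\|u_n^l-x_n\|^2-\zeta_n$.

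**Step 3.** Let $z_n$ be a point of largest score among these $N+M$ points.

**Step 4.** Compute $x_{n+1}$ by Steps 2–4 of Algorithm 1, and repeat.

**Theorem 2.** *In both cases, Algorithm 2 converges strongly to a point $\bar x\in F$ and satisfies (9) and (14). In case (A) put*
$$R(x)=\max_{i,l}\big\{\|x-P_{K_i}(x-\lambda A_ix)\|,\ \|x-S_lx\|\big\},$$
$$c=\min\Big\{1-\lambda^2L^2,\frac{(1-\kappa)^2}4\Big\},\qquad \Theta=\frac{1+\varepsilon}{(1-\varepsilon)c}.$$
*Then $\sum_{k\ge n}R(x_k)^2\le\Theta\operatorname{dist}(x_n,F)^2$ for every $n$. If, in addition, $\operatorname{dist}(x_n,F)\le\mu R(x_n)$ for all $n$ and some $\mu\ge1$, then*
$$\|x_n-\bar x\|^2\le9\Theta\mu^2\Big(1-\frac1{\Theta\mu^2}\Big)^n\operatorname{dist}(x_0,F)^2.$$

*Proof.* The largest score is nonnegative. By Lemmas 1 and 2, it is at most $\Delta_n(p)$ for every $p\in F$. Hence Theorem 1 applies. It shows that $x_n\to\bar x$ and that the largest score tends to zero.

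Since $\zeta_n\to0$, we get $x_n-y_n^i\to0$ and $x_n-W_n^lx_n\to0$ for all $i,l$. By continuity, $\bar x\in VI(A_i,K_i)$, and in case (A) also $S_l\bar x=\bar x$. In case (B), the powers of $S_l$ have a common Lipschitz constant by Lemma 2. Therefore $S_l^n\bar x\to\bar x$, and continuity of $S_l$ gives $S_l\bar x=\bar x$.

In case (A) we have $\Delta_k(p)\ge cR(x_k)^2$. So (9) gives the stated bound on $Q_n=\sum_{k\ge n}R(x_k)^2$. Under the error bound,
$$Q_n\le\Theta\mu^2(Q_n-Q_{n+1}),$$
and hence $Q_n\le(1-1/(\Theta\mu^2))^nQ_0$. By (14), $\|x_n-\bar x\|^2\le9\mu^2Q_n$. ∎

We now show that $\varepsilon$ can neither be zero nor tend to zero along the iteration. From here on, $H$ is separable and infinite-dimensional. We first construct a family of cones that turn slowly and shrink to a point.

**Lemma 7.** *There are a separable infinite-dimensional real Hilbert space $Y$, a group of linear isometries $(U_t)_{t\in\mathbb R}$, closed convex cones $C_t=U_tC_0$, and a unit vector $\phi\in C_0$ with the following properties:*

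1. *$C_t$ decreases as $t$ increases, and $\bigcap_tC_t=\{0\}$;*
2. *$\|U_ty-y\|\le|t|\,\|y\|$ for all $y\in Y$;*
3. *$\langle\phi,U_t\phi\rangle>0$ for all $t$.*

*Proof.* Let $Y$ consist of the real functions in $L^2(\mathbb R)$ whose Fourier transform vanishes outside $[-1,1]$. These functions are continuous, and norm convergence in $Y$ implies pointwise convergence. Put $U_ty=y(\cdot-t)$ and
$$C_t=\{y\in Y:\ y\text{ is nondecreasing on }(-\infty,t]\}.$$
A nondecreasing function in $L^2(\mathbb R)$ is zero, which gives property 1. Property 2 follows from Plancherel's theorem.

Let $\phi$ be the normalization of
$$t\longmapsto\int_{|t|}^\infty\frac{\sin^4(s/4)}{s^3}\,ds.$$
This function is positive, bounded, of order $O(t^{-2})$ at infinity, and nondecreasing on $(-\infty,0]$. Its derivative is $-\sin(t/4)\,(\sin(t/4)/t)^3$, whose Fourier transform is supported in $[-1,1]$. Thus $\phi\in C_0$, and positivity gives property 3. ∎

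The next construction reveals a decreasing sequence of sets to a method one at a time. Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $Y$ with a common point $y^*$, and put $D_\infty=\bigcap_kD_k$.

For irrational $b\in(0,1)$, let $I_m(b)$ be the closed dyadic interval of length $2^{-m}$ containing $b$. Define
$$h_b(s)=\sup_{m\ge0}2^{-m}\operatorname{dist}(s,I_m(b)).$$
This convex function vanishes only at $b$. It has derivative zero there, because $h_b(s)\le2^{-m}|s-b|$ on the neighbourhood $I_m(b)$ of $b$. Near any $s\ne b$ it equals the maximum of finitely many of its terms.

Given weights $1=\delta_1\ge\delta_2\ge\cdots>0$, define on $\mathbb R\times Y$
$$f_k(s,y)=\max\Big\{h_b(s),\ \max_{i\le k}\delta_i\operatorname{dist}(y,D_i)\Big\},\qquad f_\infty=\sup_kf_k.$$
For $1\le k\le\infty$, the function $f_k$ is convex, nonnegative and $1$-Lipschitz, with zero set $F_k=\{b\}\times D_k$. It defines an instance of each of our two problems.

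For (P1), identify $H$ with $\mathbb R\times Y$ and let $\varphi$ be the Moreau envelope of $f_k$. Then
$$\nabla\varphi=I-\operatorname{prox}_{f_k},\qquad (I+\lambda\nabla\varphi)^{-1}=\frac{I+\lambda\operatorname{prox}_{(1+\lambda)f_k}}{1+\lambda}.$$

For (P2), identify $H$ with $\mathbb R\times Y\times\mathbb R$. Let $K_1$ be the epigraph of $f_k$, and let $K_2=\mathbb R\times Y\times\{0\}$. We omit the last coordinate of a point when it is zero.

In both cases the solution set is $F_k$. Apart from the fixed mapping $P_{K_2}$, every oracle answer is determined by a pair $(u,f_k(u))$, where
$$u=\operatorname*{argmin}_{v\in\mathbb R\times Y}\Big\{\theta(f_k(v))+\tfrac12\|v-\xi\|^2\Big\}.\tag{15}$$
Here the query specifies $\xi\in\mathbb R\times Y$ and a finite convex nondecreasing function $\theta$. For (P1), $\theta$ is linear. For (P2), the projection of $(\xi,\tau)$ onto $K_1$ is $(u,\max\{\tau,f_k(u)\})$, with $\theta(t)=\frac12(t-\tau)_+^2$.

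Fix $\beta\in(0,1]$ and draw $b$ uniformly from $(0,\beta)$, independently of the seed of the method. Probabilities below refer to both.

**Lemma 8.** *Suppose a method is consistent on all the instances $f_k$ with $k<\infty$. Let $\eta_k>0$, and let $\mathcal N_k\subset\mathbb N$ be infinite sets. There are deterministic weights $\delta_k$, indices $n_1<n_2<\cdots$ with $n_k\in\mathcal N_k$, and events $\mathcal E_k$ of probability at least $1-\eta_k$, such that on $\mathcal E_k$:*

1. *the runs on all $f_l$ with $k\le l\le\infty$ have the same iterates $x_0,\dots,x_{n_k}$;*
2. *$\operatorname{dist}(x_{n_k},F_k)\le\eta_k$.*

*Proof.* Suppose that $\delta_1,\dots,\delta_k$ and $n_1,\dots,n_{k-1}$ have been chosen. Consider the run on $f_k$.

*Claim 1: almost surely, $f_k(u)>0$ for every answer $u$.*

Suppose an answer has first coordinate $b$. Since $h_b'(b)=0$ and $\theta$ is locally Lipschitz, differentiating (15) in the first coordinate shows that $\xi$ also has first coordinate $b$.

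Suppose instead that the first coordinate of $u$ differs from $b$. Then $f_k(u)>0$. Moreover, near $u$ the function $f_k$ is unchanged when $h_b$ is replaced by a finite maximum of its terms. By convexity, this replacement does not change the answer to the query. As $b$ varies, these truncated functions form a countable family $\mathcal G$.

Fix the seed. There are only countably many finite transcripts in which each answer comes from some member of $\mathcal G$. The queries that follow these transcripts have only countably many first coordinates. If $b$ is not one of them, induction on the calls shows that no query and no answer has first coordinate $b$. Fubini's theorem proves the claim.

*Claim 2: almost surely, $\operatorname{dist}(x_n,F_k)\to0$.*

Since $\delta_k>0$ and $h_b$ is convex with its only zero at $b$, for every $\eta>0$ there is $c_\eta>0$ such that
$$f_k(v)\ge c_\eta\operatorname{dist}(v,F_k)\quad\text{whenever }\operatorname{dist}(v,F_k)\ge\eta.\tag{16}$$
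For (P1), put $v_n=\operatorname{prox}_{f_k}x_n$. Consistency gives $x_n-v_n\to0$, and the subgradient inequality gives $f_k(v_n)\le\|x_n-v_n\|\operatorname{dist}(v_n,F_k)$. For (P2), write $x_n=(v_n,\tau_n)$. Consistency and the Lipschitz property give $\tau_n\to0$ and $f_k(v_n)\to0$. In both cases (16) proves the claim.

By Claim 2, choose $n_k\in\mathcal N_k$, larger than the earlier indices, so that $\operatorname{dist}(x_{n_k},F_k)\le\eta_k$ with probability at least $1-\eta_k/2$.

Only finitely many answers precede $x_{n_k}$. By Claim 1, we can choose $\delta_{k+1}\in(0,\delta_k]$ so that, with probability at least $1-\eta_k/2$, all these answers $u=(s,y)$ satisfy
$$\delta_{k+1}\|y-y^*\|\le f_k(u).$$
Let $\mathcal E_k$ be the intersection of the two events.

Whatever the later weights are, for $l\ge k$ we have
$$f_k(s,y)\le f_l(s,y)\le\max\{f_k(s,y),\ \delta_{k+1}\|y-y^*\|\}.$$
On $\mathcal E_k$, therefore, $f_l(u)=f_k(u)$ for each of these answers. Since $f_l\ge f_k$ and $\theta$ is nondecreasing, $u$ also solves (15) for $f_l$. By induction on the calls, the runs agree up to $x_{n_k}$. ∎

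**Theorem 3.** *Let $H$ be separable and infinite-dimensional, let $x_0\in H$, and consider either (P1) or (P2).*

1. *For every consistent forward method there is an instance with a unique solution $p$ on which $\liminf_n\|x_n-p\|>0$ almost surely.*
2. *Let $\liminf_n\gamma_n=1$ and $\eta>0$. Suppose a method is consistent and $(\gamma_n)$-Fejér on the instances whose solutions all lie within distance $4$ of $x_0$. Then one of these instances has a unique solution $p$ and satisfies $\limsup_n\|x_n-p\|\ge\frac12$ with probability at least $1-\eta$.*

*Proof.* After an affine isometry, we may assume $x_0=(0,\phi)$. Put
$$\tau_k=\frac1{10k},\qquad t_1=0,\qquad t_{k+1}=t_k+\tau_k.$$
In both parts we take $0\in D_k\subset C_{t_k}$. Since $t_k\to\infty$, the instance $f_\infty$ has the unique solution $p=(b,0)$. We write $x_n$ for the run on $f_\infty$. It suffices to prove the assertions for random $b$, since Fubini's theorem then supplies a fixed $b$.

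*Part 1.* Apply Lemma 8 with $\beta=1$, $\mathcal N_k=\mathbb N$ and
$$D_k=C_{t_k},\qquad c_k=\langle\phi,U_{t_k}\phi\rangle\in(0,1],\qquad \eta_k=\tfrac14\tau_k^2c_k.$$
By the Borel–Cantelli lemma, almost surely $\mathcal E_k$ holds for all $k$ from some $k_0$ on. Let $y_n$ be the $Y$-component of $x_n$, and define
$$\Phi_k(y)=\sup\{\langle y,d\rangle:d\in D_k,\ \|d\|=1\}.$$
This function is $1$-Lipschitz and satisfies $\Phi_k(y)\le\|y\|$.

Let $k\ge k_0$. Up to $n_k$, the run is also the run on $f_k$, whose solution set has recession cone $\{0\}\times D_k$. As the method is forward, $\Phi_k(y_n)$ is nondecreasing for $n\le n_k$. In particular,
$$\Phi_k(y_{n_k})\ge\Phi_k(\phi)\ge c_k.$$

Choose $v\in D_k$ within $\eta_k$ of $y_{n_k}$. Then $U_{\tau_k}v\in D_{k+1}$, and Lemma 7 gives $\langle v,U_{\tau_k}v\rangle\ge(1-\tau_k^2/2)\|v\|^2$. Thus $\Phi_{k+1}(v)\ge(1-\tau_k^2/2)\|v\|$. For $n_k\le n\le n_{k+1}$ we obtain
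$$\|y_n\|\ge\Phi_{k+1}(y_n)\ge\Phi_{k+1}(y_{n_k})\ge\Big(1-\frac{\tau_k^2}2\Big)\Phi_k(y_{n_k})-2\eta_k\ge(1-\tau_k^2)\,\Phi_k(y_{n_k}).$$
Iterating from $k_0$ gives
$$\liminf_n\|x_n-p\|\ge c_{k_0}\prod_{k\ge k_0}(1-\tau_k^2)>0.$$

*Part 2.* Choose $\eta_k>0$ with $\sum_k\eta_k\le\min\{\eta,1/20\}$. Apply Lemma 8 with
$$\beta=\frac1{5\gamma_0},\qquad D_k=\{y\in C_{t_k}:\|y\|\le2\},\qquad \mathcal N_k=\{n:\gamma_n\le1+\eta_k\}.$$
All the sets $F_k$ lie within distance $4$ of $x_0$. We work on $\bigcap_k\mathcal E_k$, which has probability at least $1-\eta$. Put
$$\Sigma_k=\{(b,y)\in F_k:\|y\|=2\},\qquad \Psi_k=\max\{1,\operatorname{dist}(x_{n_k},\Sigma_k)\}.$$

The Fejér property on $f_1$ gives $\|x_{n_1}-(b,\phi)\|\le\gamma_0b\le1/5$. Since $(b,2\phi)\in\Sigma_1$, we have $\Psi_1\le6/5$.

For each $k$, choose $(b,ad)\in F_k$ within $\eta_k$ of $x_{n_k}$, where $0\le a\le2$ and $d\in C_{t_k}$ is a unit vector. Then $2-a\le\Psi_k+\eta_k$. The point $q=(b,2U_{\tau_k}d)$ lies in $\Sigma_{k+1}$, and
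$$\|(b,ad)-q\|^2=(2-a)^2+2a\|d-U_{\tau_k}d\|^2\le(\Psi_k+\eta_k)^2+4\tau_k^2.$$
Since $\Psi_k\ge1$, this gives $\|x_{n_k}-q\|\le\Psi_k+2\eta_k+2\tau_k^2$.

Up to $n_{k+1}$ the run is also the run on $f_{k+1}$, for which $q$ is a solution. Therefore
$$\Psi_{k+1}\le(1+\eta_k)(\Psi_k+2\eta_k+2\tau_k^2)\le\Psi_k\exp(3\eta_k+2\tau_k^2).$$
The exponents sum to less than $0.19$. Hence $\Psi_k\le\frac65e^{0.19}<\frac32$ for all $k$. Every point of $\Sigma_k$ is at distance $2$ from $p$, so $\|x_{n_k}-p\|\ge\frac12$ for all $k$. ∎

Theorems 2 and 3 together give the characterization stated in the abstract.

**Corollary 2.** *Let $H$ be separable and infinite-dimensional, and let $\gamma_n\ge1$. For each of (P1), (P2) and the common solution problem in case (A), a strongly convergent $(\gamma_n)$-Fejér method exists if and only if $\liminf_n\gamma_n>1$.*

*Proof.* Both (P1) and (P2) are special cases of (A), so necessity follows from part 2 of Theorem 3.

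For sufficiency, choose $\varepsilon\in(0,1)$ and $n_0$ with $\gamma_n^2\ge1+\varepsilon$ for $n>n_0$. Stay at $x_0$ until time $n_0$, and then run Algorithm 2. The required inequality follows from (5) for $n\le n_0$ and from (9) for $n>n_0$. ∎

**Remark 1.** Algorithm 2 compares with the hybrid methods as follows.

* It uses the same number of operator evaluations per iteration as the algorithms of [12]. Their final projection is replaced by a convex combination with at most $1+\log_2(n+1)$ stored anchors.
* In case (A) it converges linearly under an error bound, without knowing the constant $\mu$ or whether the bound holds.
* The proof does not use demiclosedness. The projection method of [2] also avoids this assumption, by accumulating half-spaces and projecting onto their intersection.
* The limit need not be $P_Fx_0$. Example 3 shows that this cannot be avoided.

## 4. Examples

The following examples are analytic. We report no computations.

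*Example 1 (methods covered by Theorem 3).* Let $d$ be a recession direction of $F$ and let $p\in F$. In (P1), monotonicity gives $\langle\nabla\varphi(x),x-p-td\rangle\ge0$ for all $t\ge0$. Hence $\langle-\nabla\varphi(x),d\rangle\ge0$ for every $x$. In (P2) one obtains $\langle P_{K_i}x-x,d\rangle\ge0$ in the same way.

So a method is forward whenever each increment is a nonnegative combination of such vectors, evaluated anywhere, and of earlier increments. This covers:

* gradient, proximal point, extragradient and subgradient extragradient methods;
* heavy ball and Nesterov methods with nonnegative momentum;
* alternating, furthest-set and extrapolated parallel projections.

For each consistent choice of their parameters, however adaptive or random, Theorem 3 gives an instance on which no subsequence converges in norm to the solution. In particular, no Fejér monotone replacement for Step 6 of [12, Algorithm 2] can preserve strong convergence.

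*Example 2 (intersections of balls).* Let $A_i=0$ and $S_l=I$, and suppose that $F=\bigcap_iK_i$ contains the closed ball of radius $\varrho$ about $0$. Here $R=R(x)=\max_i\operatorname{dist}(x,K_i)$. If $R>0$, then for every $i$
$$\frac{\varrho}{\varrho+R}\,x=\frac{\varrho}{\varrho+R}\,P_{K_i}x+\frac{R}{\varrho+R}\cdot\frac{\varrho}{R}(x-P_{K_i}x)\in K_i.$$
Hence $\operatorname{dist}(x,F)\le\|x\|R(x)/\varrho$. By (5), Theorem 2 applies with $\mu=\max\{1,\|x_0\|/\varrho\}$.

In the first experiment of [12], the $K_i$ are unit balls whose centres have norm $1/2$, and $x_0=(1,2,7)$. Thus $\varrho=1/2$ and $\mu=2\sqrt{54}$. Algorithm 2 converges linearly on this problem, at a rate independent of the number of balls.

*Example 3 (the limit cannot be prescribed).* Suppose that a method for (P1) or (P2) always converges strongly to $P_Fx_0$. We show that it is not $(\gamma_n)$-Fejér for any constant sequence $\gamma_n\equiv\Gamma$.

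Fix $\tau\in(0,1)$. In a two-dimensional subspace of $Y$ take
$$y_0=(0,-1),\qquad D_1=[0,1]^2,\qquad D_2=D_3=\dots=\{(v_1,v_2)\in D_1:\tau v_1+v_2\ge\tau^2\},$$
and let $x_0=(0,y_0)$. Then $P_{D_1}y_0=(0,0)$ and $P_{D_2}y_0=(\tau,0)$.

For all large $n$, the $n$th iterate on $f_1$ lies within $\tau^2$ of $(b,(0,0))$ with probability greater than $1/2$. Apply Lemma 8 with $\eta_1=1/2$ and with $\mathcal N_1$ consisting of such indices. With positive probability, the run on $f_2$ comes within $2\tau^2$ of the solution $q=(b,(0,\tau^2))$. It then converges to $(b,(\tau,0))$, which is at distance at least $\tau$ from $q$. Thus $\Gamma\ge1/(2\tau)$, and $\tau$ was arbitrary.

The hybrid and Halpern methods therefore violate Fejér monotonicity by unbounded factors, whereas Algorithm 2 violates it by a factor of at most $\sqrt{1+\varepsilon}$.
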